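# On the Semantic Security of Maurer's Protocol: A Short Proof for Messages up to One Seventh of the Row Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurer's protocol derives an $m$-bit one-time pad from a public random string of $k$ rows, each of $n$ bits, by adding cyclic shifts of the rows. Moltafet, Sadjadpour, and Rezki state that an adversary who stores any $0.45kn$ bits of information about the string has distinguishing advantage below $m(2^{-k/6+1}+2^{-0.002kn+2})$. We give a short, self-contained proof of the stronger bound $m(0.89)^k$ for every $k$ and every $n\ge 7m$. The proof applies one moment inequality to each row in turn. We also show that a restriction of this kind is necessary: their statement assumes only $m<n$, and it is false for $m>n/2$ when $n\ge250$ is even and $k$ is large.

*Index Terms:* Bounded storage model, information-theoretic secrecy, semantic security.

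## I. Introduction

Against an adversary with unlimited resources, perfect secrecy needs a key with as much entropy as the message [1]. Maurer's bounded storage model [2] avoids this cost by limiting the adversary's memory. A long random string is broadcast, and a short secret key tells Alice and Bob which of its bits to combine into a pad. The adversary keeps only a bounded record of the broadcast. The message should stay secret even if the key is disclosed afterwards.

Maurer analyzed his protocol against an adversary who stores individual bits of the string. In the *general* model, the record is an arbitrary function of the string. Other protocols were proved secure in this model in [3], [4], and later by means of randomness extractors in [5], [6]. Dziembowski and Maurer [7] treated a version of Maurer's own protocol, with the rows lengthened so that shifts do not wrap around.

Moltafet, Sadjadpour, and Rezki [8] considered the original cyclic version, with $k$ rows of $n$ bits and messages of $m<n$ bits. For a record of $0.45kn$ bits and large $n$, their main theorem states that the distinguishing advantage satisfies
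$$
\mathrm{Adv}<m\left(2^{-k/6+1}+2^{-0.002kn+2}\right). \tag{1}
$$
Their argument uses ten lemmas, which include discrepancy estimates, a Gram matrix bound, and a count of pre-images.

In this paper, we prove (1) for all $k$ whenever $n\ge7m$, and we show that the second term is then unnecessary. We do not prove (1) for all $m<n$, because that statement is false: it can already fail at $n=2m-2$. Thus "large $n$" has to mean large relative to $m$, and our constant $7$ cannot be replaced by any constant below $2$. We do not determine the best constant.

The closest earlier argument is that of [7], to which we owe the outline. One reduces to predicting a bit of the pad from the preceding bits, and treats the rows one at a time. Within a row, one uses a martingale bound and allows for every possible contribution of the other rows. (This account of [7] is from memory, and no step below relies on it.)

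The simplification is to track a single high moment in place of tail probabilities. Our inequality for one row has the same quantity on both sides, so the inequality for $k$ rows follows by iteration. The storage bound then costs only a sum over the possible records. There are no good or bad rows, keys, or strings to keep track of, and no pre-image or min-entropy estimates. The individual tools are standard: the hybrid argument [9], the exponential moment bound for martingales [10], [11], Hoeffding's device of writing a dependent sum as an average of simpler sums [10], and the coordinate-by-coordinate induction familiar from hypercontractivity [12]. Each is proved where it is used.

### A. Organization

Section II describes the protocol and states the results. Section III proves security, and Section IV concludes. The Appendix proves the two lemmas and gives the counterexamples.

### B. Notation

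Positions in a row are elements of $\mathbb Z_n$, and $\oplus$ is bitwise XOR. The symbols $\mathbb E_s$ and $\mathbb E_z$ denote uniform averages over the indicated index. For $f:\{0,1\}^m\to\mathbb R$, we put $\|f\|=\max_x|f(x)|$, and $f(\cdot\oplus w)$ is the function $x\mapsto f(x\oplus w)$. We write $\log$ for the base-2 logarithm and $\ln$ for the natural logarithm. For $0<b<1$, let
$$
c(b)=\frac{1+b}{2}\log(1+b)+\frac{1-b}{2}\log(1-b).
$$
This is one minus the binary entropy of $(1-b)/2$, and it tends to $1$ as $b\to1$.

## II. The Protocol and Main Results

The public string $\boldsymbol\alpha=(\boldsymbol\alpha^{(1)},\ldots,\boldsymbol\alpha^{(k)})$ consists of $k$ independent uniform rows in $\{0,1\}^n$. For a row $a$ and $s\in\mathbb Z_n$, the *window* of $a$ at $s$ is
$$
w(a,s)=(a[s],a[s+1],\ldots,a[s+m-1])\in\{0,1\}^m .
$$

### A. The Protocol

Alice and Bob share a uniform key $\mathbf Z=(Z_1,\ldots,Z_k)\in\mathbb Z_n^k$, independent of $\boldsymbol\alpha$. Both compute the final key
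$$
\mathbf X=X(\boldsymbol\alpha,\mathbf Z)=\bigoplus_{j=1}^k w(\boldsymbol\alpha^{(j)},Z_j).
$$
Alice sends a message $\mathbf M\in\{0,1\}^m$ as $\mathbf C=\mathbf M\oplus\mathbf X$, and Bob recovers it as $\mathbf C\oplus\mathbf X$.

*1) Attack Model:* An adversary with storage fraction $\gamma$ acts as follows.

- **Phase I:** He sees $\boldsymbol\alpha$ and stores $\boldsymbol\zeta=A_1(\boldsymbol\alpha)$. The recording function $A_1$ is any function with at most $2^{\gamma kn}$ values.
- **Phase II:** He receives $\mathbf Z$ and $\mathbf C$, and outputs a bit $A_2(\boldsymbol\zeta,\mathbf Z,\mathbf C)$. The decoding algorithm $A_2$ is unrestricted.

His advantage for two messages $\mathbf M^0,\mathbf M^1$ is
$$
\mathrm{Adv}=\Big|\Pr\big(A_2(\boldsymbol\zeta,\mathbf Z,\mathbf M^1\oplus\mathbf X)=1\big)-\Pr\big(A_2(\boldsymbol\zeta,\mathbf Z,\mathbf M^0\oplus\mathbf X)=1\big)\Big|.
$$
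We take $A_1$ and $A_2$ to be deterministic. The bounds extend to randomized adversaries by conditioning on their coins.

**Theorem 1.** *Let $k\ge1$ and $1\le m<n$. The following hold for any two messages, any recording function, and any decoding algorithm.*

*(a) If $\gamma=0.45$ and $n\ge7m$, then $\mathrm{Adv}\le m(0.89)^k<m2^{-k/6}$. In particular, (1) holds.*

*(b) More generally, $\mathrm{Adv}\le mb^k$ whenever $0<b<1$,*
$$
\gamma n\ge2,\qquad\text{and}\qquad \gamma n+m\le(n-m+1)\,c(b). \tag{2}
$$

*Proof:* See Section III. ∎

**Remark 1.** Part (b) covers every storage fraction $\gamma<1$. Indeed, let $\gamma n\ge2$ and $m\le\mu n$, where $\gamma+2\mu<1$. Then (2) holds for any $b<1$ with $c(b)\ge(\gamma+\mu)/(1-\mu)$, and such a $b$ exists.

The next result shows that the hypothesis $m<n$ alone does not give (1), however large $n$ is.

**Theorem 2.** *Let $\gamma=0.45$, and let $n\ge250$ be even.*

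*(a) If $n/2<m<n$, there are two messages and an adversary with $\mathrm{Adv}\ge(0.892)^k$. This violates (1) for all sufficiently large $k$.*

*(b) If $m=n-1$, there are two messages and an adversary storing $2k$ bits with $\mathrm{Adv}=1$.*

*Proof:* See Appendix C. ∎

**Remark 2.** The numerical example in [8] has $n=2^{45}$, $k=300$, and $m=2^{25}$, and Theorem 1(a) covers it. For the same $n$ and $k$ and for $m=n-1$, the right side of (1) is below $1/8$, while the advantage can be $1$. The argument of [8] misses this dependence on $m$ because it treats the vector of the adversary's guesses [8, Definition 5] as determined by the record. That vector also depends on $\boldsymbol\alpha$, through the other bits of the final key.

## III. Proof of Security

We first show that no bit of $\mathbf X$ can be predicted from the bits before it. We then write a distinguisher as a sum of $m$ predictors.

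**Definition 1.** For $1\le i\le m$, let $\mathcal P_i$ be the set of functions on $\{0,1\}^m$ of the form
$$
f(x)=(-1)^{x_i}\,u(x_1,\ldots,x_{i-1}),
$$
where $u$ is real-valued.

When $u$ takes the values $\pm1$, it is a guess for $(-1)^{x_i}$, and $f$ is $+1$ or $-1$ according as the guess is right or wrong. The set $\mathcal P_i$ is a vector space closed under the translations $f\mapsto f(\cdot\oplus w)$. Flipping $x_i$ changes the sign of $f\in\mathcal P_i$, so $\|f\|=\max_x f(x)$.

**Proposition 1 (Next-bit security).** *Assume (2), and fix $i$. For each possible record $\eta$ and key $z$, let $f_{\eta,z}\in\mathcal P_i$ satisfy $\|f_{\eta,z}\|\le1$. Then*
$$
\big|\mathbb E\,f_{\boldsymbol\zeta,\mathbf Z}(\mathbf X)\big|\le b^k .
$$

### A. Proof of Proposition 1

Set
$$
\ell=n-m+1,\qquad \lambda=\frac12\ln\frac{1+b}{1-b},\qquad p=\lambda b\ell,\qquad \theta=b^p\,2^{-\gamma n}.
$$
Since $\cosh\lambda=(1-b^2)^{-1/2}$, we have $e^{-\lambda b}\cosh\lambda=2^{-c(b)}$. Hence (2) gives
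$$
e^{-p}(\cosh\lambda)^{\ell}\le2^{-\gamma n-m}. \tag{3}
$$
In particular $e^{-p}\le1/8$, so $p>2$.

The first lemma says that averaging over the windows of one random row shrinks the $p$th moment by the factor $\theta$.

**Lemma 1 (One row).** *Let $f_s\in\mathcal P_i$ for $s\in\mathbb Z_n$ be fixed functions, and let $\mathbf a$ be uniform in $\{0,1\}^n$. Then*
$$
\mathbb E_{\mathbf a}\big\|\mathbb E_s\,f_s(\cdot\oplus w(\mathbf a,s))\big\|^p\le\theta\;\mathbb E_s\|f_s\|^p .
$$

*Proof:* See Appendix A. ∎

The function inside the norm on the left is again in $\mathcal P_i$, so the inequality can be iterated.

**Lemma 2 (All rows).** *Let $f_z\in\mathcal P_i$ for $z\in\mathbb Z_n^k$ be fixed functions. Then*
$$
\mathbb E_{\boldsymbol\alpha}\big\|\mathbb E_z\,f_z(\cdot\oplus X(\boldsymbol\alpha,z))\big\|^p\le\theta^k\;\mathbb E_z\|f_z\|^p .
$$

*Proof:* See Appendix B. ∎

For each fixed record $\eta$, define $F_\eta(\alpha)=\mathbb E_z f_{\eta,z}(X(\alpha,z))$ for all strings $\alpha$, whether or not $A_1(\alpha)=\eta$. Evaluating the function in Lemma 2 at $x=0$ gives $\mathbb E|F_\eta(\boldsymbol\alpha)|^p\le\theta^k$. By the independence of $\mathbf Z$ and $\boldsymbol\alpha$, and by Jensen's inequality,
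$$
\big|\mathbb E f_{\boldsymbol\zeta,\mathbf Z}(\mathbf X)\big|^p
=\big|\mathbb E F_{\boldsymbol\zeta}(\boldsymbol\alpha)\big|^p
\le\mathbb E|F_{\boldsymbol\zeta}(\boldsymbol\alpha)|^p
\le\sum_\eta\mathbb E|F_\eta(\boldsymbol\alpha)|^p
\le2^{\gamma kn}\theta^k=b^{kp}.
$$
Taking $p$th roots proves Proposition 1. ∎

### B. Proof of Theorem 1

We begin with (b). Let
$$
D_{\eta,z}(x)=A_2(\eta,z,\mathbf M^1\oplus x)-A_2(\eta,z,\mathbf M^0\oplus x),
$$
so that $\mathrm{Adv}=|\mathbb E D_{\boldsymbol\zeta,\mathbf Z}(\mathbf X)|$. Each $D=D_{\eta,z}$ takes values in $[-1,1]$ and has average zero over $x\in\{0,1\}^m$.

Let $D^{(i)}(x_1,\ldots,x_i)$ be the average of $D$ over its last $m-i$ coordinates. Then $D^{(0)}=0$ and $D^{(m)}=D$. Thus $D$ is the sum, over $1\le i\le m$, of the functions
$$
D^{(i)}-D^{(i-1)}=(-1)^{x_i}\,\frac{D^{(i)}(x_1,\ldots,x_{i-1},0)-D^{(i)}(x_1,\ldots,x_{i-1},1)}{2}.
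$$
The $i$th of these lies in $\mathcal P_i$ and has norm at most $1$. Applying Proposition 1 for each $i$ gives $\mathrm{Adv}\le mb^k$.

For (a), take $b=0.89$, for which $c(b)=0.6927\ldots$ and $b^6=0.4969\ldots<1/2$. If $n\ge7m$, then $0.45n\ge2$ and
$$
0.45n+m<0.593\,n<\tfrac67\,n\cdot0.692<(n-m+1)\,c(b).
$$
So (2) holds, and (a) follows from (b). ∎

## IV. Conclusions

One moment inequality, applied once per row, proves that Maurer's cyclic protocol is semantically secure in the general bounded storage model under condition (2). For storage fraction $0.45$ and $m\le n/7$, it gives the bound stated in [8] without its second term. For $m>n/2$, that bound can fail. The largest ratio $m/n$ up to which it always holds lies between $1/7$ and $1/2$, and we leave its value open.

## V. Appendix

### A. Proof of Lemma 1

For $r\in\mathbb Z_n$, consider the arc $\mathcal I_r=\{r,r+1,\ldots,r+\ell-1\}$ and the random function
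$$
g_r=\frac1\ell\sum_{s\in\mathcal I_r}f_s(\cdot\oplus w(\mathbf a,s))\in\mathcal P_i .
$$
It suffices to prove, for each $r$, that
$$
\mathbb E_{\mathbf a}\|g_r\|^p\le\frac{\theta}{\ell}\sum_{s\in\mathcal I_r}\|f_s\|^p. \tag{4}
$$
Indeed, each $s$ lies in exactly $\ell$ arcs, so the function in the lemma is $\mathbb E_r g_r$. By convexity, $\|\mathbb E_r g_r\|^p\le\mathbb E_r\|g_r\|^p$, and averaging (4) over $r$ gives the lemma.

Inequality (4) is trivial if all its $f_s$ vanish. Otherwise, by homogeneity, we may assume that $\|f_s\|^p$ has average $1$ over $\mathcal I_r$. Since $p>2$, the average of $\|f_s\|^2$ over $\mathcal I_r$ is then at most $1$.

Fix $x\in\{0,1\}^m$, and reveal the bits $\mathbf a[r],\mathbf a[r+1],\ldots,\mathbf a[r+\ell+i-2]$ in this order. Their positions are distinct, because $\ell+i-1\le n$. By Definition 1,
$$
f_s(x\oplus w(\mathbf a,s))=(-1)^{\mathbf a[s+i-1]}\,V_s ,
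$$
where $|V_s|\le\|f_s\|$ and $V_s$ depends only on bits revealed before $\mathbf a[s+i-1]$. Given all those earlier bits, the conditional expectation of $\exp\big(\lambda f_s(x\oplus w(\mathbf a,s))\big)$ is therefore $\cosh(\lambda V_s)\le\cosh(\lambda\|f_s\|)$. Consequently,
$$
\mathbb E_{\mathbf a}\,e^{\lambda\ell g_r(x)}\overset{(a)}{\le}\prod_{s\in\mathcal I_r}\cosh(\lambda\|f_s\|)\overset{(b)}{\le}(\cosh\lambda)^\ell . \tag{5}
$$
Here $(a)$ follows by taking these conditional expectations from the last term to the first. Step $(b)$ is Jensen's inequality for $t\mapsto\ln\cosh\sqrt t$ at the points $\lambda^2\|f_s\|^2$. This function is increasing and concave, since its derivative $\tanh(\sqrt t)/(2\sqrt t)$ is positive and decreasing.

Finally, apply $y\le e^{y-1}$ to $y=\|g_r\|/b$ and raise both sides to the power $p$. Since $p/b=\lambda\ell$ and $\|g_r\|=\max_x g_r(x)$,
$$
\|g_r\|^p\le b^pe^{-p}e^{\lambda\ell\|g_r\|}\le b^pe^{-p}\sum_{x\in\{0,1\}^m}e^{\lambda\ell g_r(x)} .
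$$
Taking expectations and using (5) and then (3), we obtain
$$
\mathbb E_{\mathbf a}\|g_r\|^p\le b^p\,2^m e^{-p}(\cosh\lambda)^\ell\le b^p\,2^{-\gamma n}=\theta,
$$
which is (4). ∎

### B. Proof of Lemma 2

We use induction on $k$, noting that $p$ and $\theta$ do not depend on $k$. The case $k=1$ is Lemma 1. For $k>1$, let $\boldsymbol\alpha'$ consist of the first $k-1$ rows, write $z=(z',s)$ with $s\in\mathbb Z_n$, and put
$$
h_s=\mathbb E_{z'}\,f_{(z',s)}(\cdot\oplus X(\boldsymbol\alpha',z'))\in\mathcal P_i .
$$
The function to be bounded is $\mathbb E_s h_s(\cdot\oplus w(\boldsymbol\alpha^{(k)},s))$. Given $\boldsymbol\alpha'$, the functions $h_s$ are fixed and $\boldsymbol\alpha^{(k)}$ is uniform. Lemma 1, followed by the induction hypothesis for each $s$, gives
$$
\mathbb E_{\boldsymbol\alpha}\big\|\mathbb E_s h_s(\cdot\oplus w(\boldsymbol\alpha^{(k)},s))\big\|^p
\le\theta\;\mathbb E_s\mathbb E_{\boldsymbol\alpha'}\|h_s\|^p
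\le\theta^k\;\mathbb E_z\|f_z\|^p .
$$
∎

### C. Proof of Theorem 2

In both parts, take $\mathbf M^0=(0,\ldots,0)$ and $\mathbf M^1=(1,0,\ldots,0)$.

(a) Let $d=n/2$ and $t=\lfloor0.45n\rfloor$. The bit $\boldsymbol\alpha^{(j)}[s]\oplus\boldsymbol\alpha^{(j)}[s+d]$ depends on $s$ only modulo $d$. The adversary stores it for every $j$ and every $0\le s<t$, which takes at most $0.45kn$ bits.

If $(Z_j\bmod d)<t$ for all $j$, the record and the key determine $X_1\oplus X_{d+1}$. He then outputs $C_1\oplus C_{d+1}\oplus X_1\oplus X_{d+1}$, which is the index of the message sent. Otherwise he outputs $0$. Hence
$$
\mathrm{Adv}=(t/d)^k\ge(0.9-2/n)^k\ge(0.892)^k .
$$
For $n\ge250$, the right side of (1) is at most $6m2^{-k/6}$. Since $(0.892)^6>1/2$, inequality (1) fails for all sufficiently large $k$.

(b) For each row, the adversary stores the XOR of the bits in even positions and the XOR of the bits in odd positions. The positions $Z_j,Z_j+2,\ldots,Z_j+n-2$ form one of these two classes. So the record and the key determine $X_1\oplus X_3\oplus\cdots\oplus X_{n-1}$. Adding this bit to $C_1\oplus C_3\oplus\cdots\oplus C_{n-1}$ always gives the index of the message sent. ∎
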